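\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\dv}{div}

\title{Global Convergence of Policy Gradient for Fine, Bounded Gain
Schedules on Nonlinear Plants with Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star-convexity analysis of gain-scheduled LQR freezes the scheduling
parameter and assumes a bound on a mismatch ratio that can be tested only
after the minimizer is known. We treat the cost of the actual nonlinear
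closed loop and bound the corresponding ratio in advance. The plant is a
continuous-time control-affine system with nondegenerate additive noise. Its
drift is dissipative at infinity, and on the operating envelope its data need
only be bounded. The cost is quadratic in the input, and is either a long-run
average or discounted from an initial density bounded below near the envelope.
The controller blends finitely many affine laws, each confined to a compact
convex set, through locally independent weights whose supports have bounded
overlap and diameter at most $h$ in the full state space. We prove that the
mismatch ratio is $O(h)$ on the whole feasible set. Below a threshold on $h$,
the cost therefore has exactly one stationary point, and projected gradient
descent converges to it linearly from every feasible schedule. The optimal
feedback need not lie in the controller class. For discounted costs and noise
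level $\sigma\le1$, the condition $h\le c\sigma^4$ suffices, and the exponent
$4$ is optimal over plants with bounded data.
\end{abstract}

\section{Introduction}

Gradient descent solves the linear quadratic regulator problem from any
stabilizing gain~\cite{fazel}. Gain scheduling carries linear design over to
nonlinear plants by blending local laws across an operating
envelope~\cite{tanaka}, and one would like the guarantee to carry over with
it. Shakeri, Baranyi, and Mesbahi~\cite{star} studied this question for an
average of frozen-parameter costs. They showed that this cost is star-convex
when its gradient is evaluated with the state statistics of the minimizer, and
they obtained a linear rate wherever a mismatch ratio stays below one. They
left open how to bound the ratio a priori. The frozen cost is also a
surrogate, because in a nonlinear plant the scheduling variable moves with the
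state. The same authors defer the cost of the true trajectories to future
work~\cite[Remark~2.3]{rhpg}.

Exact global convergence of policy gradient is known for Markov jump linear
systems~\cite{jump}, for families of nearly identical linear
plants~\cite{dr}, and, from a suitable initialization, for nearly linear
plants~\cite{han}. For nonlinear diffusions, the results
of~\cite{reisinger,zhou,sethi} update an unrestricted function of the state,
under additional structural, regularity, or entropy conditions. For restricted
policy classes in Markov decision processes, Bhandari and
Russo~\cite{bhandari} exclude spurious stationary points when, among other
conditions, the class is closed under policy improvement. A finite schedule on
a nonlinear plant generally lacks this property. Without it, the standard
bounds have an error floor set by the approximation power of the
class~\cite{agarwal,bhandari,russo}. Such bounds allow spurious minima, and
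they do not give convergence to the best controller in the class. We know of
no result that gives such convergence for a finitely parametrized controller
on a general nonlinear plant.

This paper proves one for plants driven by nondegenerate noise. The state
densities of two schedules can be far apart. However, a factor that is
constant on the support of a weighting function only rescales one block of the
gradient, so only the variation of the density ratio inside each support
matters. An estimate from the theory of Fokker--Planck
equations~\cite{bks} bounds that variation by the same quadratic term that the
star identity holds in reserve. Under the assumptions of
\S\ref{sec:form}, the contributions are as follows.
\begin{itemize}
\item We bound the mismatch ratio, after a positive rescaling of each vertex
block, by a quantity that is proportional to the mesh size and does not
involve the minimizer (\S\ref{sec:star}).
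\item Below a mesh threshold, the scheduled cost has a unique stationary
point. Projected gradient descent converges to it linearly from every feasible
schedule. In a normalized metric the rate does not deteriorate as vertices are
added (\S\ref{sec:rate}).
\item For discounted costs the threshold is at least of order $\sigma^4$, and
this order is optimal over plants with bounded data. A second example shows
that, for one fixed plant, no mesh works at all noise levels
(\S\ref{sec:examples}).
\end{itemize}
The results require continuous time, bounded vertex laws, and a mesh that is
fine in every state direction. The number of vertices needed to cover an
envelope is therefore exponential in the state dimension. We make no claim
about the frozen-parameter cost of~\cite{star}.

\textit{Notation:} $|\cdot|$ is the Euclidean norm of a vector or the volume
of a set, $\|\cdot\|_2$ is the spectral norm, and $\Delta$ is the Laplacian.
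The spaces $L^2$ refer to Lebesgue measure. A probability law and its density
share one symbol.

\section{Preliminaries and Problem Formulation}\label{sec:form}

The plant is
\begin{equation}\label{eq:plant}
dx_t=\big(f(x_t)+B(x_t)u_t\big)\,dt+\sigma\,dW_t,\qquad
x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
where $W$ is a standard Brownian motion and $\sigma>0$. We write
$a=\sigma^2/2$. A quasi-LPV model has $f(x)=A(x)x$. The stage cost is
$q(x)+|u|^2$. Any constant positive definite noise covariance and input weight
reduce to this form by linear changes of coordinates.

The operating envelope $\X\subset\R^n$ is bounded, open, and convex, and
$\X^+$ is its open $1$-neighborhood. Fix $\bar u>0$. A feedback
$u:\R^n\to\R^m$ is \emph{admissible} if it is Borel, satisfies
$|u|\le\bar u$, and vanishes outside $\X$. A fixed backup controller acting
outside the envelope is regarded as part of $f$. The closed loop has drift
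$b_u=f+Bu$ and generator $\Lg_u=a\Delta+b_u\cdot\nabla$.

Fix a discount rate $\lambda\ge0$. For $\lambda>0$, let $x_0$ have density
$p_0$ and let
$\mu_u=\lambda\int_0^\infty e^{-\lambda t}\operatorname{Law}(x_t)\,dt$. For
$\lambda=0$, let $\mu_u$ be the invariant law of the closed loop. The
normalized discounted cost and the long-run average cost are both given by
\begin{equation}\label{eq:cost}
J(u)=\int\big(q+|u|^2\big)\,d\mu_u .
\end{equation}

A schedule $\bK=(K_1,\dots,K_N)$, with $K_i\in\R^{m\times(n+1)}$, applies the
feedback
\begin{equation}\label{eq:schedule}
u_{\bK}(x)=-\sum_{i=1}^N w_i(x)\,K_i\,z(x),\qquad
z(x)=\begin{bmatrix}1\\x\end{bmatrix}.
\end{equation}
Each weight $w_i$ is a bounded Borel function, not almost everywhere zero,
that vanishes outside an open convex \emph{cell} $\Omega_i\subset\X$. The
\emph{mesh size} is $h=\max_i\operatorname{diam}\Omega_i$. The design problem
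is to minimize $\J(\bK)=J(u_{\bK})$ over
$\cK=\cK_1\times\dots\times\cK_N$, where each $\cK_i$ is nonempty, compact,
and convex. Linear vertex gains and constant vertex inputs are special choices
of $\cK_i$. For two schedules we write
\begin{equation}\label{eq:v}
v_i=-w_i\,(K_i-K_i')\,z,\qquad v=\sum_i v_i=u_{\bK}-u_{\bK'} .
\end{equation}

\textit{Assumptions:} The following hold throughout.
\begin{itemize}
\item[(A1)] The functions $f,B,q$ are Borel. For some $C_0,\bar B>0$ and
$P\succ0$, we have $\|B\|_2\le\bar B$ on $\X$ and, on $\R^n$,
\[
|f(x)|\le C_0(1+|x|),\qquad |q(x)|\le C_0(1+|x|^2),\qquad
x^\top Pf(x)\le C_0-|x|^2 .
\]
\item[(A2)] If $\lambda>0$, then $p_0$ has a finite second moment,
$p_0\le p_+$ on $\R^n$, and $p_0\ge p_->0$ on $\X^+$.
\item[(A3)] Every $u_{\bK}$ with $\bK\in\cK$ is admissible. No point lies in
more than $\omega$ cells. There is $\chi\ge1$ such that, for all
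$\bK,\bK'\in\cK$ and all $i$,
\begin{equation}\label{eq:indep}
\|v_i\|_{L^2}\le\chi\,\|v\|_{L^2(\Omega_i)} .
\end{equation}
\end{itemize}
Since $C_0$ is arbitrary, (A1) permits unstable equilibria, multiple
attractors, and any rank of $B$. We call $n,\lambda,\X,\bar u$ and the
constants in (A1)--(A2), including the second moment of $p_0$, the \emph{plant
bounds}. They involve neither $\sigma$ nor the weights.

Condition \eqref{eq:indep} is a local counterpart of the Gram matrix
assumption in~\cite{star}. It holds uniformly in $h$ in three standard cases.
For indicators of disjoint cells, with arbitrary affine laws,
$\chi=\omega=1$. For trapezoidal weights with arbitrary affine laws, suppose
that $\Omega_i$ is a box, $|w_i|\le1$, and on the concentric box scaled by
$\vartheta$ we have $w_i=1$ while the other weights vanish. Integrating the
square of an affine function over the two boxes gives
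$\chi=\vartheta^{-(n+2)/2}$. For multilinear interpolation of constant vertex
inputs on a rectangular grid, the Gram matrix on each grid box gives
$\chi=(4/3)^{n/2}$, and $\omega=2^n$. Multilinear weights combined with
unrestricted affine laws form a redundant parametrization and are excluded.

For a Borel function $g$ of at most quadratic growth, put
\begin{equation}\label{eq:psi}
\psi_{u,g}(x)=\int_0^\infty e^{-\lambda t}
\Big(\E_x\,g(x_t)-\int g\,d\mu_u\Big)\,dt ,
\end{equation}
where $x_t$ evolves under $u$. Let $\beta\ge1$ be a constant, determined by
the plant bounds, such that $|b_u|\le\beta$ on $\X^+$ for all admissible $u$.
Noise dominates drift and discounting below the length
\[
\ell=\tfrac14\min\big\{1,\;a/\beta,\;\sqrt{a/\lambda}\big\},
\]
where the last entry is omitted if $\lambda=0$. The next lemma collects
consequences of standard elliptic theory (Appendix~\ref{app:elliptic}).

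\begin{lemma}[closed-loop bounds]\label{lem:bounds}
The following hold for all admissible $u,u'$, with constants independent of
$u,u'$.
\begin{itemize}
\item[(i)] The law $\mu_u$ has a positive continuous density, in
$W^{1,p}_{\rm loc}$ for all $p<\infty$, that satisfies weakly
\begin{equation}\label{eq:fp}
\dv\big(a\nabla\mu_u-b_u\mu_u\big)=\lambda(\mu_u-p_0).
\end{equation}
On every ball of radius $\ell$ centered in $\X$,
$\sup\mu_u\le H\inf\mu_u$. Here $H$ depends only on $n$ and, if $\lambda>0$,
on $p_+/p_-$.
\item[(ii)] There are positive constants $\mu_-,\mu_+,G$, depending only on
$\sigma$ and the plant bounds, such that on $\X$ we have
$\mu_-\le\mu_u\le\mu_+$, and $|\nabla\psi_{u,g}|\le G$ whenever
$|g|\le1+|x|^2$. If $\lambda>0$ and $\sigma\le1$, one can take $\mu_-=a/C$,
$\mu_+=Ca^{-n}$, and $G=C/a$, with $C$ depending only on the plant bounds.
\item[(iii)] For every Borel $g$ of at most quadratic growth,
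\begin{equation}\label{eq:pert}
\int g\,d\mu_{u'}-\int g\,d\mu_u
=\int (b_{u'}-b_u)\cdot\nabla\psi_{u,g}\,d\mu_{u'} .
\end{equation}
\end{itemize}
\end{lemma}

Define the relative value function and the residual by
\[
V_u=\psi_{u,\,q+|u|^2},\qquad E_u=u+\tfrac12B^\top\nabla V_u .
\]
By Lemma~\ref{lem:bounds}(ii),
\begin{equation}\label{eq:M}
\sup_{\X}|E_u|\le M:=\bar u+\tfrac12\bar B\,(C_0+\bar u^2)\,G .
\end{equation}
We write $\mu_{\bK}$ and $E_{\bK}$ when $u=u_{\bK}$. Each vertex block carries
the inner product $\langle D,D'\rangle_i=\int w_i^2\,(Dz)\cdot(D'z)\,dx$.
Schedules carry the sum of these, so that
$\|\bK-\bK'\|^2=\sum_i\|v_i\|_{L^2}^2$. In this metric the gradient has blocks
determined by
\begin{equation}\label{eq:grad}
\langle\nabla_i\J(\bK),D\rangle_i
=-2\int w_i\,(Dz)\cdot E_{\bK}\,d\mu_{\bK} .
\end{equation}
We take \eqref{eq:grad} as a definition. Lemma~\ref{lem:descent} below
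confirms that it is the derivative of $\J$.

\section{The Star Identity and the Mismatch Ratio}\label{sec:star}

For admissible $u,u'$, let $\Q(u,u')=\int|u-u'|^2\,d\mu_{u'}$. We write
$\Q(\bK,\bK')$ for scheduled feedbacks. Assumption (A3) and
Lemma~\ref{lem:bounds}(ii) give
\begin{equation}\label{eq:floor}
\alpha\|\bK-\bK'\|^2\le\Q(\bK,\bK')\le\omega\mu_+\|\bK-\bK'\|^2,
\qquad \alpha=\frac{\mu_-}{\chi^2\omega}.
\end{equation}
The first step is the nonlinear form of~\cite[Lemma~1]{star}. It is an
instance of the performance difference lemma~\cite{kakade}, and it remains
exactly quadratic because the generator is affine in the input.

\begin{lemma}[star identity]\label{lem:star}
For all admissible $u,u'$,
\begin{equation}\label{eq:star}
2\int(u-u')\cdot E_u\,d\mu_{u'}=J(u)-J(u')+\Q(u,u').
\end{equation}
\end{lemma}

\begin{proof}
Put $v=u-u'$. By \eqref{eq:pert} with $g=q+|u|^2$,
\[
J(u')-J(u)=\int\big(|u'|^2-|u|^2-v\cdot B^\top\nabla V_u\big)\,d\mu_{u'} .
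\]
Now substitute $|u'|^2-|u|^2=|v|^2-2v\cdot u$.
\end{proof}

The left side of \eqref{eq:star} integrates against $\mu_{u'}$, whereas the
gradient integrates against $\mu_u$. The next lemma controls the ratio of
these densities by $\Q$, with a constant that does not depend on $f$. For
$\lambda=0$ it is a form of an estimate of Bogachev, Kirillov, and
Shaposhnikov~\cite{bks}. We give a proof that also covers discounting.

\begin{lemma}[variation of the density ratio]\label{lem:fisher}
For admissible $u,u'$ and $\varphi=\log(\mu_{u'}/\mu_u)$,
\begin{equation}\label{eq:fisher}
\int_{\X}|\nabla\varphi|^2\,d\mu_{u'}\le\frac{\bar B^2}{a^2}\,\Q(u,u').
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu,\mu'$ for the densities, $b,b'$ for the drifts, and $r=\mu'/\mu$.
The fluxes $j=a\nabla\mu-b\mu$ and $j'=a\nabla\mu'-b'\mu'$ satisfy
\[
j'-rj=a\mu\nabla r-(b'-b)\mu',\qquad
\dv j'-r\dv j=\lambda(r-1)p_0 ,
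\]
the second identity by \eqref{eq:fp}. Choose a convex $\Phi\in C^2(0,\infty)$
with $\Phi(1)=\Phi'(1)=0$, such that $\Phi''$ has compact support and
$\Phi''(y)=1/y$ for $y\in r(\overline{\X})$. Then
$0\le\Phi(y)\le(y-1)\Phi'(y)$, and $\Phi(y)\le C(1+y)$ for some $C$.

Let $Y=\Phi'(r)(j'-rj)+\Phi(r)j$. The regularity in
Lemma~\ref{lem:bounds}(i) justifies the product rule, which gives
\begin{align*}
\dv Y&=\Phi''(r)\nabla r\cdot(j'-rj)
+\lambda p_0\big[(r-1)\Phi'(r)-\Phi(r)\big]+\lambda\mu\Phi(r)\\
&\ge\Phi''(r)\nabla r\cdot\big(a\mu\nabla r-(b'-b)\mu'\big).
\end{align*}
On $\X$, the last expression equals
$\big(a|\nabla\varphi|^2-(b'-b)\cdot\nabla\varphi\big)\mu'$. Outside $\X$ we
have $b=b'=f$, so it is nonnegative, and
$Y=a\nabla(\Phi(r)\mu)-f\,\Phi(r)\mu$.

Take $\zeta\in C_c^\infty(\R^n)$ with $\zeta\ge0$ and $\zeta=1$ on the unit
ball, and put $\zeta_R=\zeta(\cdot/R)$. For large $R$, two integrations by
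parts give
\[
\int_{\X}\big(a|\nabla\varphi|^2-(b'-b)\cdot\nabla\varphi\big)\,d\mu'
\le\int\zeta_R\dv Y\,dx
=\int\big(a\Delta\zeta_R+f\cdot\nabla\zeta_R\big)\Phi(r)\,\mu\,dx .
\]
The bracket on the right is bounded uniformly in $R$ by (A1), and it vanishes
for $|x|<R$. Also $\Phi(r)\mu\le C(\mu+\mu')$ is integrable. The right side
therefore tends to zero. The Cauchy--Schwarz inequality and
$|b'-b|\le\bar B|u-u'|$ complete the proof.
\end{proof}

We now absorb the density ratio into one positive number per vertex. This use
of local supports resembles superapproximation in finite element
analysis~\cite{nitsche}. Define
\begin{equation}\label{eq:tau}
\tau(\bK)=\frac{2H^3\chi\omega}{\pi}\cdot\frac{h\,\bar B}{a}\,
\sup_{\X}|E_{\bK}| .
\end{equation}

\begin{theorem}[a priori mismatch bound]\label{thm:tau}
Assume (A1)--(A3) and $h\le\ell$. For every pair $\bK,\bK'\in\cK$ there are
numbers $r_1,\dots,r_N\in(0,\mu_+/\mu_-]$ such that
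\begin{equation}\label{eq:main}
\sum_{i=1}^N r_i\,\big\langle\nabla_i\J(\bK),\,K_i-K_i'\big\rangle_i
\;\ge\;\J(\bK)-\J(\bK')+\big(1-\tau(\bK)\big)\,\Q(\bK,\bK').
\end{equation}
\end{theorem}

\begin{proof}
Write $\mu=\mu_{\bK}$, $\mu'=\mu_{\bK'}$, $E=E_{\bK}$,
$\bar E=\sup_{\X}|E|$, and $\varphi=\log(\mu'/\mu)$. Let $\varphi_i$ be the
Lebesgue mean of $\varphi$ on $\Omega_i$, and set $r_i=e^{\varphi_i}$. Then
$0<r_i\le\mu_+/\mu_-$. By \eqref{eq:grad} and \eqref{eq:star}, the left side
of \eqref{eq:main} equals
\[
\J(\bK)-\J(\bK')+\Q(\bK,\bK')-2\sum_i\mathcal R_i,\qquad
\mathcal R_i=\int_{\Omega_i}v_i\cdot E\,(\mu'-r_i\mu)\,dx .
\]

Since $h\le\ell$, each of $\mu,\mu'$ varies by a factor of at most $H$ on
$\Omega_i$. Hence $|\varphi-\varphi_i|\le2\log H$ there. With
$m_i=\inf_{\Omega_i}\mu'$, it follows that
\[
|\mu'-r_i\mu|=\mu'\,|1-e^{\varphi_i-\varphi}|
\le H^3m_i\,|\varphi-\varphi_i|\qquad\text{on }\Omega_i .
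\]
The Poincar\'e inequality on convex sets~\cite{bebendorf} states that
$\|\varphi-\varphi_i\|_{L^2(\Omega_i)}\le(h/\pi)
\|\nabla\varphi\|_{L^2(\Omega_i)}$. Together with \eqref{eq:indep}, this gives
\begin{align*}
|\mathcal R_i|
&\le\frac{H^3\chi h\bar E}{\pi}\;m_i\,
\|v\|_{L^2(\Omega_i)}\,\|\nabla\varphi\|_{L^2(\Omega_i)}\\
&\le\frac{H^3\chi h\bar E}{\pi}
\Big(\int_{\Omega_i}|v|^2d\mu'\Big)^{1/2}
\Big(\int_{\Omega_i}|\nabla\varphi|^2d\mu'\Big)^{1/2}.
\end{align*}
Sum over $i$, using the Cauchy--Schwarz inequality and the overlap bound
$\omega$, and apply \eqref{eq:fisher}. The result is
$2\sum_i|\mathcal R_i|\le\tau(\bK)\,\Q(\bK,\bK')$.
\end{proof}

Inequality \eqref{eq:main} has the shape of the transfer formula
in~\cite[Corollary~1]{star}, with two differences. The vertex blocks are
rescaled, which is harmless on a product set. Also, $\tau(\bK)$ does not
depend on the reference $\bK'$. In particular, once $h\le\ell$, any stationary
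schedule with $\tau(\bK)\le1$ is a global minimizer, as the next proof shows.

\section{Convergence Guarantees}\label{sec:rate}

A schedule $\bK\in\cK$ is \emph{stationary} if
$\langle\nabla\J(\bK),\bK'-\bK\rangle\ge0$ for all $\bK'\in\cK$. The next
lemma, proved in Appendix~\ref{app:descent}, shows that $\J$ is continuous and
that every local minimizer is stationary.

\begin{lemma}[descent inequality]\label{lem:descent}
There is a constant $L$, depending only on $\sigma$, $\omega$, and the plant
bounds, such that for all $\bK,\bK'\in\cK$,
\[
\big|\J(\bK')-\J(\bK)-\langle\nabla\J(\bK),\bK'-\bK\rangle\big|
\le\tfrac L2\|\bK'-\bK\|^2 .
\]
If $\lambda>0$ and $\sigma\le1$, then $L$ is bounded by a polynomial in
$1/\sigma$.
\end{lemma}

Define the mesh threshold
\begin{equation}\label{eq:h0}
h_0=\min\Big\{\ell,\;\frac{\pi a}{4H^3\chi\omega\,\bar BM}\Big\}>0 .
\end{equation}
It depends on the weights only through $\chi$ and $\omega$.

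\begin{theorem}[no spurious stationary points]\label{thm:land}
Assume (A1)--(A3) and $h\le h_0$. Then $\J$ has exactly one stationary point
$\bK^\star$ in $\cK$. It is the global minimizer, and with
$\J^\star=\J(\bK^\star)$,
\begin{equation}\label{eq:growth}
\J(\bK)-\J^\star\ge\tfrac\alpha2\,\|\bK-\bK^\star\|^2
\qquad\text{for all }\bK\in\cK .
\end{equation}
If $\lambda>0$ and $\sigma\le1$, then $h_0\ge c\,\sigma^4/(\chi\omega)$, where
$c>0$ depends only on the plant bounds.
\end{theorem}

\begin{proof}
By \eqref{eq:M} and \eqref{eq:h0}, $\tau\le\frac12$ on $\cK$. A minimizer
exists by compactness, so there is a stationary point. Let $\bK^\star$ be any
stationary point, and let $\bK\in\cK$. Since $\cK$ is a product, stationarity
holds block by block:
$\langle\nabla_i\J(\bK^\star),K_i^\star-K_i\rangle_i\le0$ for every $i$.
Applying \eqref{eq:main} to the pair $(\bK^\star,\bK)$ gives
\[
0\ge\J(\bK^\star)-\J(\bK)+\tfrac12\Q(\bK^\star,\bK).
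\]
With \eqref{eq:floor}, this is \eqref{eq:growth}. Thus every stationary point
is the unique minimizer. For $\lambda>0$ and $\sigma\le1$, we have
$\ell\ge a/C$ and, by Lemma~\ref{lem:bounds}(ii), $M\le C/a$, with $C$
depending only on the plant bounds. This gives the last claim.
\end{proof}

Projected gradient descent updates the vertices separately:
\begin{equation}\label{eq:pg}
K_i^{(t+1)}=\operatorname{proj}_{\cK_i}
\big(K_i^{(t)}-\eta\,\nabla_i\J(\bK^{(t)})\big),\qquad i=1,\dots,N,
\end{equation}
where the projection is taken in $\langle\cdot,\cdot\rangle_i$.

\begin{theorem}[global linear convergence]\label{thm:rate}
Assume (A1)--(A3) and $h\le h_0$. Let $0<\eta\le1/L$, and put
\[
\bar r=\mu_+/\mu_-,\qquad s=\min\{1/\bar r,\;\eta\alpha/\bar r^2\}.
\]
From every $\bK^{(0)}\in\cK$, the iterates \eqref{eq:pg} satisfy
\begin{equation}\label{eq:rate}
\tfrac\alpha2\|\bK^{(t)}-\bK^\star\|^2\le\J(\bK^{(t)})-\J^\star
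\le(1-s)^t\big(\J(\bK^{(0)})-\J^\star\big).
\end{equation}
For fixed $\chi$ and $\omega$, the constants $L$ and $s$ do not depend on $h$
or $N$. If $\lambda>0$, $\sigma\le1$, and $\eta=1/L$, then $1/s$ is bounded by
a polynomial in $1/\sigma$, whose degree depends on $n$.
\end{theorem}

\begin{proof}
Let $\bK^+$ be the successor of $\bK$. It minimizes
$\langle\nabla\J(\bK),\bK'-\bK\rangle+\|\bK'-\bK\|^2/(2\eta)$ over
$\bK'\in\cK$. By Lemma~\ref{lem:descent}, every $\bK'\in\cK$ therefore
satisfies
\[
\J(\bK^+)\le\J(\bK)+\langle\nabla\J(\bK),\bK'-\bK\rangle
+\frac1{2\eta}\|\bK'-\bK\|^2 .
\]
Take the numbers $r_i$ of Theorem~\ref{thm:tau} for the pair
$(\bK,\bK^\star)$, and choose $K_i'=K_i-s\,r_i(K_i-K_i^\star)$. This schedule
is feasible, because $0<sr_i\le1$ and $\cK_i$ is convex. By \eqref{eq:main}
and \eqref{eq:floor},
\[
\J(\bK^+)\le\J(\bK)-s\big(\J(\bK)-\J^\star\big)
-\Big(\frac{s\alpha}2-\frac{s^2\bar r^2}{2\eta}\Big)\|\bK-\bK^\star\|^2 .
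\]
The last bracket is nonnegative by the choice of $s$. Iterating and using
\eqref{eq:growth} gives \eqref{eq:rate}. The statements about the constants
follow from Lemmas~\ref{lem:bounds}(ii) and~\ref{lem:descent}.
\end{proof}

The proof works in any block-diagonal metric, with $L$ and $\alpha$ adjusted
by equivalence of norms. Projected gradient descent in the Frobenius norm
therefore also converges linearly from every feasible schedule, although its
rate may depend on the mesh.

The limit is the exact optimum of the finite schedule. Under refinement it
also competes with general nonlinear feedback.

\begin{corollary}\label{cor:approx}
Let $U\subset\{y\in\R^m:|y|\le\bar u\}$ be nonempty, compact, and convex.
Consider controller classes satisfying (A3), with $\chi,\omega$ fixed and
$h\to0$. Suppose that the weights are nonnegative and sum to one almost
everywhere on $\X$, and that each $\cK_i$ contains all constant laws with
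values in $U$. Then $\limsup_{h\to0}\J^\star\le J(u)$ for every admissible $u$
with $u(\X)\subset U$.
\end{corollary}

\begin{proof}
By \eqref{eq:star} and \eqref{eq:M}, $J$ is continuous on admissible feedbacks
in the $L^2(\X)$ norm. Approximate $u$ in $L^2(\X)$ by a continuous function
$\tilde u:\overline{\X}\to U$. For any points $y_i\in\Omega_i$, the feasible
feedbacks $\sum_iw_i\,\tilde u(y_i)$ converge to $\tilde u$ in $L^\infty(\X)$
as $h\to0$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

Two examples show how the mesh must be tied to the noise. Both use
$\lambda=1$, indicator weights on a uniform partition of the envelope, and
constant scalar vertex inputs, so that $\chi=\omega=1$. Their proofs are in
Appendix~\ref{app:examples}.

\begin{proposition}[the exponent is optimal]\label{prop:sharp}
There is a constant $C$ and a sequence of problems with $n=2$, satisfying
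(A1)--(A3) with common plant bounds, such that $\sigma\to0$, $h=C\sigma^4$,
and each problem has a local minimizer that is not global.
\end{proposition}

Thus $\sigma^4$ in Theorem~\ref{thm:land} cannot be replaced by a function of
larger order as $\sigma\to0$. In this example the input direction turns inside
one cell. A constant input $\theta$ then produces a net drift of order
$\theta^2h/a$. Where $|\nabla V|$ is of order $1/a$, this drift changes the
local cost by order $\theta^2h/a^2$, which can outweigh the penalty
$\theta^2$. The plant varies along the sequence, and $B$ is uniformly bounded
but not uniformly Lipschitz. In the second example the plant is fixed.

\begin{proposition}[no mesh works at all noise levels]\label{prop:noise}
There is a fixed scalar plant satisfying (A1)--(A2), with $\X=(0,1)$, $B=1$,
piecewise affine $f$, and vertex inputs in $[-2,2]$, that has the following
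property. For every $N$ and all $\sigma$ below a positive bound depending on
$N$, the cost has a local minimizer whose value exceeds the minimum by more
than $1$.
\end{proposition}

For this plant, Theorem~\ref{thm:land} removes all spurious minima when
$h\to0$ at fixed $\sigma$. They reappear when $\sigma\to0$ at fixed $h$.

\section{Conclusion}

For control-affine plants with nondegenerate noise, the quadratic term of the
star identity controls the part of the distribution mismatch that a local
schedule cannot absorb. Under (A1)--(A3), a sufficiently fine schedule
therefore has a single stationary point for the true closed-loop cost, and
projected gradient descent finds it at a linear rate.

The analysis does not cover scheduling on a few state coordinates, degenerate
noise, or unbounded vertex sets. For the average cost we prove that the
threshold is positive, but give no power law in $\sigma$. For the discounted
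cost, the best exponent under a Lipschitz bound on $B$ remains open.

\appendix

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:elliptic}

\textit{The process and the function $\psi$.}
The drift is Borel with linear growth, so the closed loop has a unique weak
solution. By (A1), $\Lg_u(x^\top Px)\le C-2|x|^2$. Hence
\begin{equation}\label{eq:moment}
\sup_{t\ge0}\E_x|x_t|^2\le C(1+|x|^2),
\end{equation}
with $C$ uniform in $u$, and also uniform over $\sigma\le1$. For
$|g|\le1+|x|^2$ we claim that
\begin{equation}\label{eq:psibound}
|\psi_{u,g}(x)|\le C_1(1+|x|^2),
\end{equation}
with $C_1$ independent of $u$ and $g$. For $\lambda>0$ this follows from
\eqref{eq:moment} and (A2), and $C_1$ is uniform over $\sigma\le1$.

For $\lambda=0$, the time-one transition density between points of a fixed
ball has a positive lower bound. This bound depends only on $\sigma$, the
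ball, and a bound for the drift on a larger ball~\cite{aronson}. Together with
the Lyapunov inequality, Harris' theorem~\cite{hairer} gives a unique
invariant law and
\[
\Big|\E_xg(x_t)-\int g\,d\mu_u\Big|\le Ce^{-ct}(1+|x|^2),
\]
with $C,c>0$ independent of $u$. This proves \eqref{eq:psibound}, with $C_1$
now depending on $\sigma$.

We use two standard regularity facts for nondegenerate diffusions with locally
bounded drift. First, $\psi=\psi_{u,g}$ lies in $W^{2,p}_{\rm loc}$ for all
$p<\infty$ and solves
\begin{equation}\label{eq:poisson}
\lambda\psi-\Lg_u\psi=g-\int g\,d\mu_u ,
\end{equation}
and It\^o's formula applies to such functions~\cite{krylov,abg}. Second, a
measure that solves \eqref{eq:fp} in distributions, with bounded $p_0$, has a
continuous density in $W^{1,p}_{\rm loc}$ for all
$p<\infty$~\cite[Ch.~1]{bkrs}. The law $\mu_u$ solves \eqref{eq:fp} in
distributions by It\^o's formula.

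\textit{Part (i).}
Fix a center in $\X$ and rescale lengths by $\ell$. Let $\mathbb B_R$ be the
ball of radius $R$ in the new coordinates. The ball $\mathbb B_4$ corresponds
to a subset of $\X^+$, and on it $\mu=\mu_u$ satisfies
\[
\Delta\mu-\dv(\tilde b\mu)-\tilde\lambda\mu=-\tilde\lambda p_0,\qquad
|\tilde b|\le1,\qquad\tilde\lambda=\lambda\ell^2/a\le1 .
\]
The local maximum estimate and the weak Harnack
inequality~\cite[Thms.~8.17, 8.18]{gt} give
\[
\sup_{\mathbb B_1}\mu\le
C_n\Big(\inf_{\mathbb B_1}\mu+\tilde\lambda p_+\Big),\qquad
\int_{\mathbb B_2}\mu\le C_n\inf_{\mathbb B_1}\mu .
\]
The second bound has no source term because $\mu$ is a nonnegative
supersolution of the homogeneous equation. For $\lambda>0$, test the equation
against a fixed nonnegative bump function supported in $\mathbb B_2$. This
yields
\begin{equation}\label{eq:lower}
\tilde\lambda p_-\le C_n'\int_{\mathbb B_2}\mu
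\le C_n''\inf_{\mathbb B_1}\mu .
\end{equation}
Combining these bounds gives $H$. The weak Harnack inequality on arbitrary
balls gives positivity on $\R^n$.

For use in Appendix~\ref{app:examples}, we record one more consequence. The
interior H\"older estimate~\cite[Thm.~8.24]{gt}, together with the bounds
above, gives
\begin{equation}\label{eq:holder}
\sup_{\mathbb B_\delta}\mu\le(1+C\delta^\kappa)\inf_{\mathbb B_\delta}\mu ,
\qquad0<\delta\le\tfrac12,
\end{equation}
where $C,\kappa>0$ depend on the same quantities as $H$.

\textit{Part (ii).}
Since $\mu_u$ has total mass one, part (i) gives $\mu_u\le C_nH\ell^{-n}$ on
$\X$. For $\lambda>0$, \eqref{eq:lower} gives
$\mu_u\ge\lambda\ell^2p_-/(C_n''a)$ there. For $\lambda=0$, the Lyapunov
inequality places mass at least $\frac12$ in a ball that contains $\X$ and
does not depend on $u$. Harnack's inequality on that ball then gives $\mu_-$.

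Next apply the interior $W^{2,p}$ estimate~\cite[Thm.~9.11]{gt}, with $p>n$,
to the rescaled equation \eqref{eq:poisson}. Morrey's inequality and
\eqref{eq:psibound} give
\[
\sup_{\X}|\nabla\psi|\le
C_n\Big(\frac1\ell\sup_{\X^+}|\psi|
+\frac\ell a\sup_{\X^+}\Big|g-\int g\,d\mu_u\Big|\Big)
\le C\Big(\frac{C_1}\ell+1\Big).
\]
For $\lambda>0$ and $\sigma\le1$, the ratio $\ell/a$ is bounded above and
below in terms of the plant bounds. The stated powers of $a$ follow.

\textit{Part (iii).}
By \eqref{eq:poisson},
\[
\lambda\psi-\Lg_{u'}\psi=g-\int g\,d\mu_u-(b_{u'}-b_u)\cdot\nabla\psi .
\]
Both $\psi$ and the right side have at most quadratic growth, and the process
has square-integrable suprema on bounded time intervals. It\^o's formula along
the $u'$ closed loop, with localization, therefore gives
\[
\int(\lambda\psi-\Lg_{u'}\psi)\,d\mu_{u'}=\lambda\int\psi\,p_0\,dx .
\]
For $\lambda=0$ we start the process from $\mu_{u'}$, and the right side is
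read as zero. For $\lambda>0$ the right side vanishes by \eqref{eq:psi} and
the definition of $\mu_u$. This proves \eqref{eq:pert}.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Use the notation from the proof of Theorem~\ref{thm:tau}, with $r=\mu'/\mu$
and $\Q=\Q(\bK,\bK')$. By \eqref{eq:grad} and \eqref{eq:star},
\begin{equation}\label{eq:taylor}
\J(\bK')-\J(\bK)-\langle\nabla\J(\bK),\bK'-\bK\rangle
=\Q-2\int_{\X}v\cdot E\,(\mu'-\mu)\,dx .
\end{equation}
Let $D=\operatorname{diam}\X$, and let $\hat r=\mu'(\X)/\mu(\X)$ be the
$\mu$-mean of $r$ on $\X$. On $\X$ we have
$|\nabla r|^2\le\mu_+\mu_-^{-2}|\nabla\varphi|^2\mu'$. The Poincar\'e
inequality on $\X$ and \eqref{eq:fisher} give
\[
\int_{\X}(r-\hat r)^2\,d\mu
\le\mu_+\frac{D^2}{\pi^2}\int_{\X}|\nabla r|^2\,dx
\le\Big(\frac{\mu_+D\bar B}{\pi\mu_-a}\Big)^2\Q .
\]
Formula \eqref{eq:pert}, with $g$ the indicator of $\X$, gives
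$|\mu'(\X)-\mu(\X)|\le\bar BG\sqrt{\Q}$. Consequently
\[
\|\mu'-\mu\|_{L^2(\X)}^2
\le\mu_+\Big[\int_{\X}(r-\hat r)^2d\mu+\mu(\X)(\hat r-1)^2\Big]
\le C_2^2\,\Q,
\]
where
\[
C_2^2=\mu_+\bar B^2\Big[\Big(\frac{\mu_+D}{\pi\mu_-a}\Big)^2
+\frac{G^2}{\mu_-|\X|}\Big].
\]
Finally, $\Q\le\mu_+\|v\|_{L^2}^2$ and
$\|v\|_{L^2}^2\le\omega\|\bK-\bK'\|^2$. By \eqref{eq:taylor}, the lemma holds
with
\[
L=2\omega\big(\mu_++2MC_2\sqrt{\mu_+}\big).
\]
The polynomial bound follows from Lemma~\ref{lem:bounds}(ii).\qed

\section{Detailed Analysis of the Counterexamples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Fix a nonzero $\zeta\in C_c^\infty((0,1)^2)$, and let
$\Gamma=(\Gamma_1,\Gamma_2)=(-\partial_1\zeta,\zeta)$. Integration by parts
gives
\[
I:=\int\Delta\Gamma\cdot\nabla\Gamma_2\,dy
=\int|\nabla\partial_1\zeta|^2\,dy>0 .
\]
Put $A=2/I$. For a large integer $k$, divide $\X=(0,1)^2$ into squares of side
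$d=1/k$, and choose the noise level so that $d=Aa^2$. Then
$h=(\sqrt2A/4)\,\sigma^4$. Let $p_0$ be uniform on $(-1,2)^2$, and set
\[
f(x)=2\tanh(x_2/a)\,e_2-x,\qquad B(x)=(\Delta\Gamma)(x/d),
\]
\[
q(x)=\tanh(x_2/a)+(x_2/a)\operatorname{sech}^2(x_2/a),
\]
where $e_2$ is the second coordinate vector. Take all vertex inputs in
$[-1,1]$. Assumptions (A1)--(A3) hold with $P=2I_2$ and with plant bounds
independent of $k$. The bounded function $V(x)=\tanh(x_2/a)$ satisfies
$V-\Lg_0V=q$. It therefore equals the relative value function of the zero
feedback, up to a constant.

The field $B$ is supported in the cell $\Omega=(0,d)^2$. Let $F(\theta)$ and
$\mu_\theta$ be the cost and the density when the input is $\theta$ on
$\Omega$ and zero elsewhere. On $\Omega$ we have $x_2/a\le Aa$, so $f=O(a)$
and $B\cdot\nabla V=B_2/a+O(a)$. Identity \eqref{eq:star}, with $u=0$, gives
\begin{equation}\label{eq:ex1}
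F(\theta)-F(0)=\int_\Omega\big(\theta^2+\theta B_2/a+O(a)\big)\,d\mu_\theta .
\end{equation}
All error terms are uniform in $|\theta|\le1$ as $k\to\infty$.

Test \eqref{eq:fp} against $\xi(x)=-\theta(d/a)^2\,\Gamma_2(x/d)$. This
function is supported in $\Omega$ and satisfies
\[
a\Delta\xi=-\theta B_2/a,\qquad
\nabla\xi=-\theta A\,(\nabla\Gamma_2)(x/d),\qquad\xi=O(a^2).
\]
Since $\mu_\theta\ge a/C$ on $\Omega$, we obtain
\begin{align*}
\int_\Omega\frac{\theta B_2}a\,d\mu_\theta
&=\int_\Omega(f+\theta B)\cdot\nabla\xi\,d\mu_\theta
-\int_\Omega\xi\,(\mu_\theta-p_0)\,dx\\
&=-\theta^2A\int_\Omega(\Delta\Gamma\cdot\nabla\Gamma_2)(x/d)\,d\mu_\theta
+O(a)\,\mu_\theta(\Omega).
\end{align*}
Because $h/\ell=O(a)$, estimate \eqref{eq:holder} shows that $\mu_\theta$ is
constant on $\Omega$ up to a factor $1+o(1)$. The last integral is therefore
$\mu_\theta(\Omega)(I+o(1))$. With $AI=2$, equation \eqref{eq:ex1} becomes
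\[
F(\theta)-F(0)=\mu_\theta(\Omega)\big(-\theta^2+o(1)\big).
\]

For large $k$, both $F(1)$ and $F(-1)$ are thus below $F(0)$. The minima of
$F$ over $[-1,0]$ and $[0,1]$ are attained away from zero, so both are local
minima on $[-1,1]$. If their values differ, one of them is not global. If they
agree, replace the vertex set of $\Omega$ by $[-\varepsilon,1]$. By
continuity, $\varepsilon\in(0,1)$ can be chosen so that
$\min_{[-\varepsilon,0]}F$ lies strictly between $\min_{[0,1]}F$ and $F(0)$.
This again gives a local minimizer of $F$ that is not global.

The inputs on the other cells do not affect the dynamics, and they add a
nonnegative cost. Setting them to zero therefore gives a local minimizer of
$\J$ that is not global.\qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $p_0$ be uniform on $(-1,2)$, and set
\[
f(x)=\begin{cases}-1-x,&x\le0,\\-1,&0<x<1,\\2-x,&x\ge1,\end{cases}
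\qquad
q(x)=\begin{cases}240,&x<1,\\0,&x\ge1.\end{cases}
\]
Fix $N$, let $h=1/N$, and let $\theta_i$ be the input on the $i$th cell. For
$T>2$ and $0<\varepsilon<h/12$, the event
$\{\sup_{t\le T}\sigma|W_t|<\varepsilon\}$ has probability tending to one as
$\sigma\to0$. We argue on this event, and afterwards let $\varepsilon\to0$ and
$T\to\infty$.

First suppose that $|\theta_i|\le\frac12$ for all $i$. The drift is negative
on $(0,1)$ and positive on $(1,2)$, and every noise increment is smaller than
$2\varepsilon$. A path that starts farther than $2\varepsilon$ from the point
$1$ therefore cannot reach it before time $T$. Since $x_0<1$ with probability
$\frac23$,
\[
\J(\theta)=160+\sum_i\theta_i^2\,\mu_\theta(\Omega_i)+o(1)
\qquad(\sigma\to0),
\]
uniformly on this cube. A path that starts in the middle third of a cell stays
in the cell for time $h/6$, because the drift there has magnitude at most
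$\frac32$. Hence $\mu_\theta(\Omega_i)\ge c(h)>0$, uniformly for small
$\sigma$. The cost on the boundary of the cube then exceeds $\J(0)$. The
interior of the cube therefore contains a local minimizer, and its cost is
$160+o(1)$.

Now take $\theta_i=2$ for all $i$. The drift is at least $\frac12$ on
$(0,\frac32]$. A path that starts in $(\frac12,1)$ reaches $\frac54$ by time
$2$, and then stays above $1$ until time $T$. A path that starts above
$1+2\varepsilon$ stays above $1$ until time $T$. Thus
$\mu_\theta([1,\infty))\ge\frac13+\frac16e^{-2}-o(1)$, and
\[
\J(2,\dots,2)\le4+160-40e^{-2}+o(1)<158.6+o(1).
\]
For small $\sigma$, the gap between the two costs exceeds $1$.\qed

\begin{thebibliography}{99}

\bibitem{fazel} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, ``Global
convergence of policy gradient methods for the linear quadratic regulator,''
in \emph{Proc. Int. Conf. Mach. Learn.}, 2018.

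\bibitem{tanaka} K. Tanaka and H. O. Wang, \emph{Fuzzy Control Systems Design
and Analysis: A Linear Matrix Inequality Approach}. Wiley, 2001.

\bibitem{star} S. Shakeri, P. Baranyi, and M. Mesbahi, ``Hidden star-convexity
in policy optimization for gain-scheduled LQR: Extended version,'' 2026,
arXiv:2608.02493.

\bibitem{rhpg} S. Shakeri, P. Baranyi, and M. Mesbahi, ``Receding-horizon
policy gradient for polytopic controller synthesis,'' 2026, arXiv:2603.29283.

\bibitem{jump} J. P. Jansch-Porto, B. Hu, and G. E. Dullerud, ``Policy
optimization for Markovian jump linear quadratic control: Gradient-based
methods and global convergence,'' 2020, arXiv:2011.11852.

\bibitem{dr} T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, ``Policy
gradient for LQR with domain randomization,'' 2025, arXiv:2503.24371.

\bibitem{han} Y. Han, M. Razaviyayn, and R. Xu, ``Policy gradient converges to
the globally optimal policy for nearly linear-quadratic regulators,'' 2023,
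arXiv:2303.08431.

\bibitem{reisinger} C. Reisinger, W. Stockinger, and Y. Zhang, ``Linear
convergence of a policy gradient method for some finite horizon continuous
time control problems,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023.

\bibitem{zhou} M. Zhou and J. Lu, ``A policy gradient framework for stochastic
optimal control problems with global convergence guarantee,'' 2023,
arXiv:2302.05816.

\bibitem{sethi} D. Sethi, D. \v{S}i\v{s}ka, and Y. Zhang, ``Entropy annealing
for policy mirror descent in continuous time and space,'' 2024,
arXiv:2405.20250.

\bibitem{bhandari} J. Bhandari and D. Russo, ``Global optimality guarantees
for policy gradient methods,'' \emph{Oper. Res.}, vol.~72, 2024.

\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, ``On
the theory of policy gradient methods: Optimality, approximation, and
distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

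\bibitem{russo} D. Russo, ``Approximation benefits of policy gradient methods
with aggregated states,'' \emph{Manage. Sci.}, vol.~69, 2023.

\bibitem{bks} V. I. Bogachev, A. I. Kirillov, and S. V. Shaposhnikov, ``The
Kantorovich and variation distances between invariant measures of diffusions
and nonlinear stationary Fokker--Planck--Kolmogorov equations,'' \emph{Math.
Notes}, vol.~96, 2014.

\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal
approximate reinforcement learning,'' in \emph{Proc. Int. Conf. Mach.
Learn.}, 2002.

\bibitem{nitsche} J. A. Nitsche and A. H. Schatz, ``Interior estimates for
Ritz--Galerkin methods,'' \emph{Math. Comp.}, vol.~28, 1974.

\bibitem{bebendorf} M. Bebendorf, ``A note on the Poincar\'e inequality for
convex domains,'' \emph{Z. Anal. Anwend.}, vol.~22, 2003.

\bibitem{aronson} D. G. Aronson, ``Non-negative solutions of linear parabolic
equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, 1968.

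\bibitem{hairer} M. Hairer and J. C. Mattingly, ``Yet another look at Harris'
ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis,
Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}.
Springer, 1980.

\bibitem{abg} A. Arapostathis, V. S. Borkar, and M. K. Ghosh, \emph{Ergodic
Control of Diffusion Processes}. Cambridge Univ. Press, 2012.

\bibitem{bkrs} V. I. Bogachev, N. V. Krylov, M. R\"ockner, and S. V.
Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}. Amer. Math. Soc.,
2015.

\bibitem{gt} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed. Springer, 1983.

\end{thebibliography}
\end{document}
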